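# A NOTE ON THE APPROXIMATION OF POSTERIORS IN THE PROHOROV METRIC

Claude

*Autonomous unpublished manuscript*

Krasker (1984) showed, under regularity assumptions on the true prior, that an approximating prior yields nearly the true posterior if it is carried by a set $Z$ and is close in the Prohorov metric to the true prior conditioned on $Z$. Here $Z$ must have high posterior probability, and local averages of the likelihood must converge to the likelihood uniformly on $Z$. This note derives that theorem, at full strength, from a single inequality proved directly from the definition of the metric. The proof uses no theory of weak convergence and gives an explicit tolerance for the approximating prior.

*Key words and phrases.* Bayesian inference, approximation of priors, Prohorov metric, linearization.

**0. Introduction.** A statistician who cannot write down a prior $P$ on a large parameter space will usually work with a simpler prior $\hat P$, perhaps one confined to a parametric family. Closeness of $\hat P$ to $P$ in the Prohorov metric does not make the posteriors close, since a little prior mass placed where the likelihood is enormous can take over the posterior. Proposition 1 of Krasker (1984) gives a remedy: keep $\hat P$ on a set where the likelihood is the uniform limit of its local averages. Our purpose is to give a simpler proof of that result.

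The awkward feature of the problem is that a posterior probability is a ratio, and a change of prior moves both its numerator and its denominator. The original proof replaces the likelihood by a local average, changes the prior by means of a lemma on Lipschitz functions, and then restores the likelihood. This requires three comparisons of ratios along a sequence of priors, with averaging radii that shrink slowly enough to keep the denominators under control.

Two observations remove these steps. First, the hypotheses make the likelihood $f$ itself bounded and uniformly continuous on the set in question, so it need not be replaced. Second, the posterior probability of $A$ under $\hat P$ is the number $q$ for which

$$\int (\chi_A-q)f\,d\hat P=0,$$

where $\chi_A$ is the indicator of $A$. This integral is linear in the prior, and one upper bound for it gives both the existence of the posterior and its closeness to the true posterior.

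The tools are not new. Clearing the denominator in this way is the linearization device of Bayesian robustness; see DeRobertis and Hartigan (1981), Lavine (1991), and Wasserman, Lavine and Wolpert (1993). We bound the integral by integrating the Prohorov inequality over level sets, a standard step that also underlies Krasker's Lemma 1. The simplification comes from applying that step to the signed function $(\chi_A-q)f$, for which it yields the inequality between posteriors at once.

Among later studies, the closest is Basu, Jammalamadaka and Liu (1998), which treats weak continuity of the posterior as a function of the prior. Sprungk (2020) and Nelsen and Yang (2025) give quantitative bounds in other metrics. The shortest alternative proof that we know combines our first observation with the familiar argument that, for a bounded continuous likelihood, the numerator and denominator of Bayes' formula both converge when the priors converge weakly. That argument is brief because it quotes both directions of the theorem that the Prohorov metric metrizes weak convergence (Billingsley, 1999, Theorem 6.8). The passage from sets to integrals already calls for a level-set argument like ours, and the passage back calls for the portmanteau theorem and a covering argument based on separability. The proof below has no passage back, and it quotes nothing beyond elementary integration.

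**I. Setting and notation.** Let $(\Omega,d)$ be a metric space with Borel sets $\mathscr B$. (Krasker takes $\Omega$ to be separable, but we will not need this.) The observation $x$ is fixed, and the likelihood $p(x\mid\omega)$ is a nonnegative measurable function of $\omega$. A prior $Q$ on $\mathscr B$ has the posterior

$$Q_x(A)=\frac{\int_A p(x\mid\omega)\,dQ(\omega)}{\int_\Omega p(x\mid\omega)\,dQ(\omega)}\qquad(A\in\mathscr B),\tag{1.1}$$

provided the denominator is positive and finite.

The true prior is $P$. When $P(Z)>0$ we write $P_Z=P(\cdot\mid Z)$ and

$$p(x\mid Z)=\int p(x\mid\omega)\,dP_Z(\omega).\tag{1.2}$$

We put $p(x)=p(x\mid\Omega)$, which is understood to be finite whenever we speak of $P_x$. The open ball of radius $\delta$ about $\omega$ is $N_\delta(\omega)$.

**II. Distances between priors and between posteriors.** For $r>0$ let $A^r=\{\omega:d(\omega,A)\le r\}$, with $\varnothing^r=\varnothing$. The Prohorov distance $\pi(Q,R)$ between two probability measures is the infimum of those $r>0$ for which

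$$Q(A)\le R(A^r)+r\quad\text{for all }A\in\mathscr B.\tag{2.1}$$

Since $A^s$ decreases to $A^r$ as $s\downarrow r$, condition (2.1) holds exactly when $\pi(Q,R)\le r$. We will use neither the symmetry of $\pi$ nor the triangle inequality.

**III. The approximation theorem.** Krasker's assumptions on $P$ are the following.

(A1) Every ball $N_\delta(\omega)$ has positive $P$-probability.

(A2) For almost every $\omega$, $p(x\mid N_\delta(\omega))\to p(x\mid\omega)$ as $\delta\to0$.

(A3) For each $\delta>0$, the function $\omega\mapsto p(x\mid N_\delta(\omega))$ is bounded and Lipschitz.

(A4) $p(x)>0$.

**PROPOSITION 1** (Krasker, 1984). *Suppose that* (A1)–(A4) *hold and that $\varepsilon>0$. Let $Z\in\mathscr B$ satisfy $P_x(Z)\ge1-\varepsilon$, and suppose that $p(x\mid N_\delta(\omega))\to p(x\mid\omega)$ uniformly for $\omega\in Z$ as $\delta\to0$. Then there is an $\eta>0$ such that*

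$$\hat P(Z)=1\ \text{ and }\ \pi(\hat P,P_Z)\le\eta\quad\text{imply}\quad\pi(\hat P_x,P_x)\le2\varepsilon.$$

Because $\pi$ never exceeds 1, there is nothing to prove for $\varepsilon\ge1$, and we take $\varepsilon<1$ from now on. Then $P_x(Z)>0$, so that $P(Z)>0$ and $c=p(x\mid Z)$ is positive and finite.

The proof will show that $\hat P_x$ exists, and that the conclusion holds, for any $\eta>0$ such that

$$4\eta\,p(x\mid\omega)\le\varepsilon c\quad\text{and}\quad|p(x\mid\omega)-p(x\mid\omega')|\le\varepsilon c/2$$

whenever $\omega,\omega'\in Z$ and $d(\omega,\omega')<2\eta$. Assumptions (A1) and (A3) and the uniform convergence serve only to supply such an $\eta$, and (A2) is not used.

An explicit value can be read off from a single radius. Take $\delta$ so that $p(x\mid N_\delta(\cdot))$ is within $\varepsilon c/8$ of the likelihood on $Z$, and let $L$ be both a bound and a Lipschitz constant for this function. Averaging over $Z$ gives $c\le L+c/8$, so the likelihood is at most $L+c/8\le 2L$ on $Z$. Its values at points of $Z$ less than $2\eta$ apart differ by at most $\varepsilon c/4+2L\eta$. Thus one may take

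$$\eta=\frac{\varepsilon\,p(x\mid Z)}{8L}.$$

**PROOF OF PROPOSITION 1.** Both $\hat P$ and $P_Z$ are carried by $Z$, so we regard all functions as defined on $Z$, and their level sets as subsets of $Z$. Put $f=p(x\mid\cdot)/c$, so that $\int_Bf\,dP_Z=P_x(B\mid Z)$ for $B\in\mathscr B$. By (A3), $f$ is a uniform limit of bounded Lipschitz functions, and is therefore bounded and uniformly continuous. Let $M=\sup f$; then $M\ge1$ because $\int f\,dP_Z=1$. Choose $0<\eta\le\varepsilon/(4M)$ so that

$$|f(\omega)-f(\omega')|\le\varepsilon/2\quad\text{whenever }\omega,\omega'\in Z\text{ and }d(\omega,\omega')<2\eta.\tag{3.1}$$

Given $A\in\mathscr B$ and $q\in[0,1]$, set

$$u=(\chi_A-q)f,\qquad v=(\chi_{A^\varepsilon}-q)f+\varepsilon/2.$$

For $\omega,\omega'$ as in (3.1), since $|\chi_A-q|\le1$ and $2\eta\le\varepsilon$,

$$u(\omega)\le(\chi_A(\omega)-q)f(\omega')+\varepsilon/2\le v(\omega').$$

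Hence $Z\cap\{u>t\}^\eta\subset\{v>t\}$ for every real $t$, and the hypothesis $\pi(\hat P,P_Z)\le\eta$ gives

$$\hat P(u>t)\le P_Z(v>t)+\eta.$$

Integrate over $-M\le t\le M$. As $|u|\le M$ and $v\ge-M$, the left side becomes $M+\int u\,d\hat P$, and the right side becomes at most $M+\int v\,dP_Z+2M\eta$. Since $2M\eta\le\varepsilon/2$, we obtain

$$\int(\chi_A-q)f\,d\hat P\le P_x(A^\varepsilon\mid Z)-q+\varepsilon.\tag{3.2}$$

With $A=\varnothing$ and $q=1$, this says that $\int f\,d\hat P\ge1-\varepsilon>0$. As $f$ is bounded, $\hat P_x$ exists. With $A$ arbitrary and $q=\hat P_x(A)$, the left side of (3.2) vanishes, and so

$$\hat P_x(A)\le P_x(A^\varepsilon\mid Z)+\varepsilon\le P_x(A^\varepsilon)+2\varepsilon.$$

The last step uses $P_x(B\mid Z)-P_x(B\cap Z)=P_x(B\mid Z)(1-P_x(Z))\le\varepsilon$. Since $A^\varepsilon\subset A^{2\varepsilon}$, it follows from (2.1) that $\pi(\hat P_x,P_x)\le2\varepsilon$. $\square$
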